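# The Price of Early Branching in Progressive Hedging Based Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PH-BAB algorithm of Atakan and Sen runs $K$ iterations of Progressive Hedging (PH) at a node, tests the resulting Lagrangian bound, and passes its iterate to the children. We ask whether the iterations spent along a branch add up. Assume convex relaxations with bounded decisions and multipliers, and consider a node that deserves to be fathomed by a positive margin. Let $\kappa$ be the squared primal-dual diameter divided by this margin. Without branching, $\kappa^2$ iterations fathom the node. With branching, $O(\kappa^3)$ iterations suffice along each branch. This order is sharp whenever $K$ is below a constant multiple of $\kappa^2$, even with two scenarios and a pure binary first stage. In the worst case, one such node therefore grows into $2^{\Theta(\kappa^3/K)}$ nodes. Retaining the cuts that PH generates lowers the exponent to $\Theta(\kappa/K)$. For $K=1$ and a small penalty parameter, depth-first search with a shared multiplier needs only $O(\kappa)$ nodes.

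**Keywords.** mixed-integer stochastic convex programming; progressive hedging; branch-and-bound; iteration complexity.

## 1. Introduction

Stochastic programs with integer decisions are often too large for their relaxations to be solved directly. Scenario decomposition, and in particular the Progressive Hedging (PH) algorithm of Rockafellar and Wets (1991), replaces a relaxation by many small subproblems, but it generally converges only in the limit. A branch-and-bound method built on it must decide when to stop iterating and branch.

The PH-BAB algorithm of Atakan and Sen (2018) stops very early. Their main implementation performs one PH iteration at a node and computes a Lagrangian bound in the manner of Gade et al. (2016). If this bound is too weak and the policy is fractional, it branches, and the children resume from the parent's iterate. The authors report good computational results, and they expect nonanticipativity to become easier to enforce deeper in the tree. Their convergence proof uses the finiteness of branching and gives no rate.

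Early branching goes back at least to Borchers and Mitchell (1994) and Leyffer (2001). Stellato et al. (2018) and Pivi et al. (2026) study first-order methods as node solvers. Lower bounds on tree size, such as those of Dey et al. (2023) and Cheng and Basu (2026), assume exact node solves, so they do not measure the cost of stopping early. To our knowledge, the following question has not been addressed:

> *If PH is repeatedly interrupted by branching, are the iterations accumulated along a branch worth as much as the same number of uninterrupted iterations?*

One might expect them to be worth more, since branching can only raise the Lagrangian bound of a given multiplier. We show that they can be worth much less, and we determine the order of the loss.

Consider scenarios $s=1\dots S$ with probabilities $p_s>0$. Policies $X=(x_s)$ carry the inner product $\langle X,Y\rangle=\sum_s p_s\,x_s\cdot y_s$. Let $\mathcal N$ be the subspace of nonanticipative policies and let $\mathcal Y=\mathcal N^\perp$. The projection of $X$ onto $\mathcal N$, given by stagewise conditional expectations, is denoted by $\hat X$. The problem is

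$$
z^\star=\min\Big\{\sum_s p_sf_s(x_s)\ \Big|\ x_s\in C_s\cap(\mathbb R^{n_r}\times\mathbb Z^{n_z})\ \ \forall s,\quad X\in\mathcal N\Big\},\tag{$\mathcal P$}
$$

where each $f_s$ is closed, proper and convex, and each $C_s$ is closed and convex. The number of stages is arbitrary.

Let $\rho$ be the PH penalty parameter. Suppose that the decisions lie in a set of diameter $\Delta$, that the multipliers have norm at most $M$, and that some such multiplier would fathom a given node with a margin of $\varepsilon$. Define

$$
R^2=\rho\Delta^2+\frac{4M^2}{\rho},\qquad \kappa=\frac{R^2}{\varepsilon}.\tag{1}
$$

Under these assumptions, with $K$ iterations per node, our contributions are as follows.

- Every branch below the node survives at most $10\kappa^3$ iterations, however the optimal solutions move from parent to child. Without branching, $\kappa^2$ iterations suffice.

- The cubic order is sharp for all $K$ up to a constant multiple of $\kappa^2$. We construct polyhedral two-scenario instances and starting points for which every branch survives $\Omega(\kappa^3)$ iterations, whichever fractional variables are chosen for branching. The first stage can be pure binary.

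- Each PH iteration yields an affine minorant of the objective at no extra cost. Fathoming with these minorants lowers the worst case from $\kappa^3$ to $\kappa$ without changing the iterates.

- For $K=1$ and $\rho\Delta^2\le2\varepsilon$, the remaining exponential growth is caused by inheriting multipliers from the parent. Depth-first search with one shared multiplier removes it.

The paper is arranged as follows. In §2, we describe PH along a branch and collect the basic inequalities. The cubic upper and lower bounds are proved in §3, and §4 extends the lower bound to pure binary first stages. The two remedies are analyzed in §5, and §6 concludes.

## 2. Progressive Hedging Along a Branch

**The Algorithm** A node $\sigma$ imposes bounds on integer variables, with the same bounds in scenarios that are indistinguishable at the relevant stage. Let $C_s^\sigma$ be the resulting subset of $C_s$. Set $F_\sigma(X)=\sum_sp_sf_s(x_s)$ if $x_s\in C_s^\sigma$ for all $s$, and $F_\sigma(X)=+\infty$ otherwise. Nodes with $F_\sigma\equiv+\infty$ are discarded. For $\Lambda\in\mathcal Y$, define

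$$
L_\sigma(X,\Lambda)=F_\sigma(X)+\langle\Lambda,X\rangle,\qquad D_\sigma(\Lambda)=\min_XL_\sigma(X,\Lambda).
$$

Then $D_\sigma(\Lambda)$ is a lower bound on the relaxation value $z(\sigma)=\min_{X\in\mathcal N}F_\sigma(X)$. If $\tau$ descends from $\sigma$, then $F_\tau\ge F_\sigma$ and $D_\tau\ge D_\sigma$.

At node $\sigma$, iteration $k$ starts from $(W^k,\Lambda^{k-1})\in\mathcal N\times\mathcal Y$ and computes

$$
X^k=\arg\min_X\Big\{L_\sigma(X,\Lambda^{k-1})+\frac\rho2\|X-W^k\|^2\Big\},\qquad \Lambda^k=\Lambda^{k-1}+\rho(X^k-\hat X^k).\tag{2}
$$

Here $W^k$ is $\hat X^{k-1}$, clipped to the bounds of $\sigma$. Clipping has an effect only immediately after a branching.

Let $U$ be the fathoming threshold, that is, the incumbent value minus the optimality tolerance. Algorithm 1 is the node procedure of Algorithm 3 in Atakan and Sen (2018), with their warm start and an iteration limit of $K$.

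**Algorithm 1: A Visit to Node $\sigma$**

1. Receive $(\hat X,\Lambda)$ from the preceding visit, or from the input at the root.
2. Perform $K$ iterations (2).
3. If $D_\sigma(\Lambda)\ge U$, fathom $\sigma$.
4. Otherwise, if an integer variable is fractional in $\hat X$, branch on one such variable and pass $(\hat X,\Lambda)$ to both children.
5. Otherwise, pass $(\hat X,\Lambda)$ to a later visit to $\sigma$.

A *branch* is a sequence of visits, each started from the output of the previous one. It is *open* if none of its visits fathoms. We keep $U$ fixed. A branch that is open for a lower threshold is also open for $U$, so later improvements of the incumbent do not affect our upper bounds.

**A1.** All sets $C_s$ and all values of the starting policy lie in a set $\mathcal X$ of diameter at most $\Delta$. This set is a product of intervals with integer endpoints, one for each integer variable, and compact convex sets, one for the continuous variables of each stage.

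**A2.** The multipliers in the part of the run under consideration have norm at most $M$.

Let $\mathcal X_\sigma$ be the set of nonanticipative policies that take values in $\mathcal X$ and satisfy the bounds of $\sigma$. By **A1**, $\hat Y\in\mathcal X_\sigma$ whenever $F_\sigma(Y)<\infty$.

We call $\sigma$ *$\varepsilon$-dominated* if $D_\sigma(\Gamma)\ge U+\varepsilon$ for some $\Gamma\in\mathcal Y$ with $\|\Gamma\|\le M$. An exact node solver fathoms such a node at once. Its descendants are also $\varepsilon$-dominated. The relaxations of these nodes need not be feasible.

*Remark 1.* For a finite run, **A2** merely defines $M$. An a priori value is available when every $C_s$ is the box $\mathcal X$, with side lengths $b_j$, each $f_s$ is finite with $j$th subgradient component bounded in absolute value by $c_j$, and $\Lambda^0=0$. If $\lambda_{sj}\ge c_j+\rho b_j$, then (2) places $x_{sj}$ at its lower bound, so $\lambda_{sj}$ does not increase. Otherwise it increases by at most $\rho b_j$. By symmetry, $|\lambda_{sj}|\le c_j+2\rho b_j$ throughout, and $M=\|c\|+2\rho\Delta$ is valid.

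We equip primal-dual pairs with the norm $\|(Z,\Gamma)\|_\rho^2=\rho\|Z\|^2+\|\Gamma\|^2/\rho$ and its inner product. For an iteration $k$ performed at node $\tau$, define

$$
w^k=(\hat X^k,\Lambda^k),\qquad \delta^k=w^k-(W^k,\Lambda^{k-1}),\qquad r_k=\|\delta^k\|_\rho,
$$

and the affine function

$$
\ell_k(Z)=L_\tau(X^k,\Lambda^k)+\rho\langle\hat X^k-W^k,\ \hat X^k-Z\rangle,\qquad Z\in\mathcal N.\tag{3}
$$

**Proposition 1.** *Assume **A1** and **A2**. Let iteration $k$ be performed at node $\tau$, and let $\Gamma\in\mathcal Y$ satisfy $\|\Gamma\|\le M$.*

*(a) For every policy $Y$ and every $Z\in\mathcal N$,*

$$
L_\tau(Y,\Lambda^k)\ge\ell_k(\hat Y),\qquad \ell_k(Z)\ge D_\tau(\Gamma)+\langle\delta^k,\,w^k-(Z,\Gamma)\rangle_\rho .
$$

*(b) $D_\tau(\Lambda^k)\ge D_\tau(\Gamma)-Rr_k$.*

*(c) $r_k\le R$, and $r_k$ is nonincreasing within a visit.*

*(d) Let $I$ consist of $N$ consecutive iterations of a branch, the first at node $\sigma$ and the last at node $\sigma'$. For every $Z\in\mathcal X_{\sigma'}$,*

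$$
\sum_{k\in I}\ell_k(Z)\ge ND_\sigma(\Gamma)+\frac12\sum_{k\in I}r_k^2-\frac{R^2}2.
$$

*Proof.* The optimality condition in (2) is

$$
-\Lambda^k-\rho(\hat X^k-W^k)\in\partial F_\tau(X^k).\tag{4}
$$

Since $\hat X^k-W^k\in\mathcal N$, the subgradient inequality gives the first part of (a). The second part follows from

$$
L_\tau(X^k,\Lambda^k)=L_\tau(X^k,\Gamma)+\langle\Lambda^k-\Gamma,X^k\rangle\ge D_\tau(\Gamma)+\tfrac1\rho\langle\Lambda^k-\Gamma,\Lambda^k-\Lambda^{k-1}\rangle.
$$

For (b), apply (a) with a minimizer $Y$ of $L_\tau(\cdot,\Lambda^k)$ and $Z=\hat Y$, and use $\|w^k-(Z,\Gamma)\|_\rho\le R$.

The bound $r_k\le R$ follows from (1). For consecutive iterations of one visit, apply the monotonicity of $\partial F_\tau$ to (4) and substitute $X^k=\hat X^k+(\Lambda^k-\Lambda^{k-1})/\rho$. This gives $\langle\delta^{k+1}-\delta^k,\delta^{k+1}\rangle_\rho\le0$, and hence (c).

For (d), write $w=(Z,\Gamma)$ and note that

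$$
2\langle\delta^k,w^k-w\rangle_\rho=r_k^2+\|w^k-w\|_\rho^2-\|(W^k,\Lambda^{k-1})-w\|_\rho^2.
$$

The policy $Z$ satisfies the bounds of every node involved, so clipping does not increase the distance to it. The differences of squared distances therefore sum to at least $-R^2$. Now sum the second inequality in (a), using $D_\tau(\Gamma)\ge D_\sigma(\Gamma)$. ■

**Known Rates** On a fixed problem, these are the standard estimates for the alternating direction method of multipliers, of which PH is an instance. They give errors of order $k^{-1/2}$ for the last iterate and $k^{-1}$ for averages (He and Yuan, 2012, 2015). Davis and Yin (2016) show that such rates are essentially sharp. Wang and Banerjee (2012) use a similar telescoping argument for changing objectives. Along a branch, the usual last-iterate argument breaks down, because each branching can increase $r_k$ and move the saddle point.

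## 3. The Cost of Branching

We first show that, on average, branching can sustain large residuals only by raising the values of the nodes. This limits how long the Lagrangian bound can remain poor.

**Theorem 1.** *Assume **A1** and **A2**, and let $\sigma$ be $\varepsilon$-dominated. If $K\ge\kappa^2$, one visit fathoms $\sigma$. For every $K$, an open branch starting at $\sigma$ contains at most $10\kappa^3$ iterations.*

*Proof.* Let an open branch visit $\sigma=\sigma_1,\sigma_2,\dots,\sigma_h$. Define

$$
v_i=\max\{D_{\sigma_i}(\Gamma)\mid\Gamma\in\mathcal Y,\ \|\Gamma\|\le M\},\qquad e_i=v_i-U,
$$

and let $\Gamma_i$ attain the maximum. Then $\varepsilon\le e_1\le\dots\le e_h$.

The support function of the set over which we maximize is the finite function $Y\mapsto M\|Y-\hat Y\|$. Fenchel duality (Rockafellar, 1970, Theorem 31.1) therefore gives

$$
v_i=\min_Y\big\{F_{\sigma_i}(Y)+M\|Y-\hat Y\|\big\}.
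$$

The minimum is attained at some $Y_i$, since $F_{\sigma_i}$ is closed and has a bounded domain. By **A2**, $L_{\sigma_i}(Y_i,\Lambda^k)\le v_i$ for all $k$.

Visit $i$ does not fathom, so Proposition 1(b) with $\Gamma_i$ shows that its last residual exceeds $e_i/R$. By Proposition 1(c),

$$
e_i/R<r_k\le R\qquad\text{for every iteration $k$ of visit $i$}.\tag{5}
$$

Now consider the $N$ iterations of visits $i,\dots,j$. If one of them is performed at node $\tau$, Proposition 1(a) gives

$$
\ell_k(\hat Y_j)\le L_\tau(Y_j,\Lambda^k)\le L_{\sigma_j}(Y_j,\Lambda^k)\le v_j.
$$

Applying Proposition 1(d) with $Z=\hat Y_j$ and $\Gamma=\Gamma_i$, and using (5), we obtain

$$
\frac{Ne_i^2}{R^2}<\sum_kr_k^2\le R^2+2N(e_j-e_i).\tag{6}
$$

For $i=j=1$, this forces $K<\kappa^2$, which proves the first assertion.

For the second, divide the visits greedily into blocks. A block starting at visit $i$ extends to the last $j$ with $e_j-e_i\le e_i^2/(4R^2)$. By (6), it contains at most $2R^4/e_i^2\le2\kappa^2$ iterations.

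Let $t=e_i/R^2$ at the start of a block, and let $t'$ be the corresponding value for the next block. By (5), $1/\kappa\le t<1$. Since $t'>t+t^2/4$,

$$
\frac1{t'}<\frac1t-\frac1{4+t}<\frac1t-\frac15.
$$

All these reciprocals lie in $(1,\kappa]$, so there are at most $5\kappa$ blocks. ■

**Corollary 1.** *Assume **A1** and **A2** for the whole run. If $N_0$ visits are made to nodes that are not $\varepsilon$-dominated, the total number of visits is at most $(N_0+1)\,2^{1+10\kappa^3/K}$.*

*Proof.* Each visit has at most two successors. The visits to dominated nodes therefore form at most $N_0+1$ subtrees, and Theorem 1 bounds the depth of each. ■

We next show that the cubic order is attained. PH spirals slowly when two scenarios are confined to nearly parallel lines. This is the Douglas–Rachford example of Bauschke et al. (2014), which also underlies the lower bounds of Davis and Yin (2016). With an angle near $q^{-1/2}$, a spiral depresses the bound by about $q^{-1/2}$ for about $q$ iterations. The new observation is that branching can start another spiral while raising the node value by only $O(1/q)$. This can be repeated on the order of $\sqrt q$ times.

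Fix an integer $q\ge120^2$, and set

$$
m=\lfloor\sqrt q/120\rfloor,\qquad\varepsilon_0=\frac1{10\sqrt q}.
$$

Choose $\theta\in[q^{-1/2},1.1q^{-1/2}]$ with $q\theta\in\frac\pi2+\pi\mathbb Z$. This is possible because $0.1\sqrt q>\pi$. Let $\omega=e^{\mathrm i\theta}\cos\theta$ and $\gamma=|\omega|^q$. The inequalities $1-q\theta^2/2\le\gamma\le e^{-q\theta^2/2}$ give $1/3\le\gamma\le2/3$.

Let the vector $u$ consist of planar components $(\alpha_p,\beta_p)$ for $p=-1,0,\dots,m$. There are two equally likely scenarios, labeled $+$ and $-$. We say that plane $p$ is *locked* if scenario $\pm$ must satisfy

$$
\beta_p=\pm\alpha_p\tan\theta.\tag{7}
$$

For $j=0,\dots,m-1$, let $g_j(u)=(12j+6-\alpha_{j+1})/q$. On the set $\mathcal U=\{u\mid\|u\|_1\le6\}$, we have $12j/q\le g_j\le12(j+1)/q$, and so

$$
0\le g_0\le g_1\le\dots\le g_{m-1}\le\varepsilon_0\qquad\text{on }\mathcal U.\tag{8}
$$

The *model run* is PH with $\rho=1$ and first-stage variable $u$, carried out in $m$ phases of $q$ iterations. In phase $j$, both scenarios have cost $g_j$, the planes $p\le j$ are locked, and there are no other constraints.

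We encode its state by complex numbers $\zeta_p$. In plane $p$, the averaged solution is $(\operatorname{Re}\zeta_p,0)$ and the multiplier of scenario $\pm$ is $(0,\pm\operatorname{Im}\zeta_p)$. Initially, $\zeta_{-1}=\omega^q$, $\zeta_0=1$, and all other $\zeta_p$ vanish.

**Proposition 2.** *At every iteration $k$ of the model run:*

*(a) the scenario solutions satisfy $\|u^k_\pm\|_1<6$, and the multipliers, including the initial ones, satisfy $\|\lambda^k_\pm\|_1\le3$;*

*(b) there are points $\tilde u_\pm$ that satisfy (7) in every plane, with $\|\tilde u_\pm\|_1<6$ and $\lambda^k_\pm\cdot\tilde u_\pm<-3\varepsilon_0$.*

*Proof.* The subproblems separate over the planes. In a locked plane with $\zeta_p=\xi+\mathrm i\mu$, scenario $\pm$ projects $(\xi,\mp\mu)$ onto its line. Its solution is $t(\cos\theta,\pm\sin\theta)$, where $t=\xi\cos\theta-\mu\sin\theta$. The new state is

$$
t\cos\theta+\mathrm i(\mu+t\sin\theta)=\omega\zeta_p.
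$$

In plane $j+1$, both scenarios increase $\alpha_{j+1}$ by $1/q$. The other unlocked planes remain at zero. Hence, after iteration $k=jq+i$ with $1\le i\le q$,

$$
\zeta_p=\omega^{k-pq}\ \ (p\le j),\qquad\zeta_{j+1}=i/q,\qquad\zeta_p=0\ \ (p>j+1).
$$

Before and after each iteration, the moduli of the locked states sum to at most $1/(1-\gamma)\le3$. This bounds the multipliers. Since $|t|\le|\zeta_p|$, it also gives $\|u_\pm^k\|_1\le3\sqrt2+1<6$.

For (b), both $\zeta_j$ and $\zeta_{j-1}$ have modulus at least $\gamma^2\ge1/9$, and their arguments differ by $\pi/2$ modulo $\pi$. One of them therefore has an imaginary part $\mu$ with $|\mu|\ge1/(9\sqrt2)$. Let $\tilde u_\pm$ equal $-4\operatorname{sign}(\mu)(\cos\theta,\pm\sin\theta)$ in that plane, and zero elsewhere. Then $\|\tilde u_\pm\|_1\le4\sqrt2<6$. As $\sin\theta\ge0.99/\sqrt q$,

$$
\lambda_\pm^k\cdot\tilde u_\pm=-4|\mu|\sin\theta\le-0.31/\sqrt q<-3\varepsilon_0.\qquad■
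$$

It remains to make branching trigger the phases, regardless of which variables are chosen. We use Big-M constraints that count the fixed binaries.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho>0$, $\bar\kappa>0$ and $1\le K\le c\bar\kappa^2$. Then there exist a polyhedral two-stage instance with two scenarios, a starting point with $\Lambda^0=0$, a number $\varepsilon>0$, and an integer $h\ge c\bar\kappa^3/K$ such that, for $U=z^\star-2\varepsilon$:*

*(a) **A1** holds, and **A2** holds for all visits at depth less than $h$, with $\kappa\le\bar\kappa$;*

*(b) the root is $\varepsilon$-dominated;*

*(c) for every choice of branching variables and node order, Algorithm 1 branches at every node of depth less than $h$.*

*The instance has $h$ binary variables and $O(\bar\kappa)$ continuous variables, so all $2^h$ binary assignments are enumerated.*

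*Proof.* Let $q$ be the largest multiple of $K$ with $10^4\sqrt q\le\bar\kappa$, and let $h=mq/K$. If $c$ is small enough, then $q\ge\bar\kappa^2/(2\cdot10^8)\ge120^2$ and

$$
h\ge\frac{q^{3/2}}{240K}\ge\frac{c\bar\kappa^3}{K}.
$$

Let $\psi(t)=\max\{0,\,4|t-\frac12|-1\}$. This convex function vanishes on $[\frac14,\frac34]$ and equals one at $0$ and $1$. For $x\in[0,1]^h$, define $\varphi_{-1}=\varphi_0=0$ and, for $1\le p<m$,

$$
\varphi_p(x)=\frac{pq}K-\Big(\text{the sum of the }\tfrac{pq}K\text{ largest values }\psi(x_i)\Big).
$$

These functions are nonnegative, concave and piecewise linear. If $d$ coordinates of $x$ are binary and the others lie in $[\frac14,\frac34]$, then

$$
\varphi_p(x)=\max\{0,\ pq/K-d\}.\tag{9}
$$

Both scenarios have the cost

$$
f(x,u)=\max_{0\le p<m}\{g_p(u)-\varphi_p(x)\},\tag{10}
$$

and scenario $\pm$ has the constraints

$$
u\in\mathcal U,\qquad|\beta_p\mp\alpha_p\tan\theta|\le6\varphi_p(x),\quad p=-1,\dots,m-1.\tag{11}
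$$

The data are convex and polyhedral. By (8), $0\le f\le\varepsilon_0$ on the feasible sets. Any binary $x$ together with $u=0$ is feasible in both scenarios.

We now fix the scale. Let $\eta=\sqrt h$. The first-stage variables are the binaries $x$ and the continuous vector $\eta u$, and no second-stage variables are needed. The actual cost is $\rho\eta^2f$, and $\varepsilon=\rho\eta^2\varepsilon_0$. When costs are measured in units of $\rho\eta^2$ and multipliers in units of $\rho\eta$, iteration (2) has penalty parameter one in the variable $u$. We use these units below. In them, $0\le z^\star\le\varepsilon_0$, so

$$
-2\varepsilon_0\le U\le-\varepsilon_0.
$$

The zero multiplier gives a nonnegative bound at the root, which proves (b).

Start $u$ and its multipliers as in the model run. Start every binary at $\frac12$, with multiplier zero. We show by induction that every branch reproduces the model run down to depth $h$.

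Moving an unfixed $x_i$ to $\frac12$ decreases no $\varphi_p$, and it minimizes the proximal term in that coordinate. Each subproblem therefore leaves the unfixed binaries at $\frac12$. The two scenarios agree on all binaries, so the multipliers of the binaries remain zero.

At depth $d<h$, put $j=\lfloor dK/q\rfloor$. By (9), $\varphi_p=0$ for $p\le j$ and $\varphi_p\ge1$ for $p>j$. Thus (11) locks the planes $p\le j$, and its other inequalities are redundant on $\mathcal U$. By (8), the cost (10) equals $g_j$ on $\mathcal U$. The subproblem is consequently that of phase $j$ with the added constraint $u\in\mathcal U$, which is inactive by Proposition 2(a).

The points $\tilde u_\pm$ of Proposition 2(b), together with any $x$ satisfying the node's bounds, are feasible in their scenarios. Hence every visit at depth $d<h$ ends with

$$
D_\sigma(\Lambda^k)<\varepsilon_0-3\varepsilon_0\le U.\tag{12}
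$$

The node is not fathomed and has fractional binaries, so it is branched. This completes the induction and proves (c).

In the original units, we may take $\Delta^2=h+144\eta^2=145\eta^2$ and $M=3\rho\eta$. To obtain a zero starting multiplier, add to each scenario cost the linear function given by its starting multiplier $\lambda_s^0$. This leaves the objective on $\mathcal N$, the primal iterates and the bounds unchanged. It shifts all multipliers by $-\Lambda^0$, so doubling $M$ is enough. Then $\kappa=(145+144)/\varepsilon_0\le10^4\sqrt q\le\bar\kappa$, which proves (a). ■

*Remark 2.* The worst case changes abruptly with $K$. For $K$ near $c\kappa^2$, a dominated node can still produce $2^{\Omega(\kappa)}$ descendants. For $K\ge\kappa^2$, it produces none.

*Remark 3.* Inequality (12) holds for every multiplier of the model run at every node. Remembering the best multiplier, or re-evaluating earlier ones at the current node, does not prevent the enumeration.

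## 4. Two-Stage Programs with a Pure Binary First Stage

The main experiments of Atakan and Sen (2018) concern pure binary first stages. Their specialized algorithm for this class branches as in Algorithm 1 while the first-stage solution is fractional. Here every first-stage variable can be branched on, so a good rule might be expected to suppress the spirals. We rule this out by spreading each spiral over all the variables.

**Theorem 3.** *Conclusions (a)–(c) of Theorem 2 also hold for instances in which all variables are first-stage binaries, with no restriction on their number.*

*Proof.* Keep $q,m,h$ from the previous proof. Let $n$ be a large power of two, and let $H$ consist of $2(m+2)$ rows of an $n\times n$ Hadamard matrix. Its entries are $\pm1$, and $HH^\top=nI$. For $x\in[0,1]^n$, use the cost (10) and the constraints (11), where $\varphi_p$ now ranges over all $n$ coordinates and

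$$
u=\frac{24}nH\big(x-\tfrac12\mathbf 1\big).
$$

Scaling the costs, the multipliers, $\varepsilon$ and $\rho$ by a common factor changes neither the tree nor $\kappa$. We may therefore take $\rho=576/n$ and $\varepsilon=\varepsilon_0$. A further row of the Hadamard matrix supplies a binary point with $u=0$. As before, $0\le z^\star\le\varepsilon_0$, and the root is $\varepsilon$-dominated.

Consider a node of depth $d<h$. Let $J$ index its unfixed variables, and let $H_J$ contain the corresponding columns. We show by induction that, on $J$, the state has the form

$$
W_J=\tfrac12\mathbf 1+\tfrac1{24}H_J^\top\hat a,\qquad(\lambda_\pm)_J=\tfrac{24}nH_J^\top\nu_\pm,\qquad\nu_++\nu_-=0.\tag{13}
$$

At the root, let $(\hat a,\nu_\pm)$ be the initial state of the model run. Fixing another variable preserves (13) with the same $\hat a$ and $\nu_\pm$.

Put $j=\lfloor dK/q\rfloor$. Relax the subproblem by replacing $f$ with its minorant $g_j$, and by keeping only the fixings and the equations (7) for $p\le j$. Apart from the proximal term, the relaxed problem depends on $x_J$ only through $H_Jx_J$. Its solution thus has the form $x_J=\frac12\mathbf 1+\frac1{24}H_J^\top a$. We then have $u=Ga+b$, where $G=H_JH_J^\top/n$ and $b$ is the contribution of the fixed variables. Up to a constant, the relaxed problem is

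$$
\min\ \ g_j(u)+\nu_\pm\cdot u+\tfrac12(a-\hat a)^\top G(a-\hat a)\quad\text{s.t.}\quad u=Ga+b,\ \ (7)\text{ for }p\le j.\tag{14}
$$

Denote its solutions by $a_\pm$. The PH update based on them preserves (13). It replaces $\hat a$ by $\hat a'=(a_++a_-)/2$ and $\nu_\pm$ by $\nu_\pm+a_\pm-\hat a'$.

When $(G,b)=(I,0)$, this recursion is the model run. At every node under consideration, the entries of $G-I$ and $b$ are at most $12h/n$ in absolute value. In terms of $u$, problem (14) minimizes a strictly convex quadratic over a fixed subspace, so its solution is continuous in $(G,b,\hat a,\nu_\pm)$ near $G=I$. The number of iterations, $mq$, does not depend on $n$. As $n\to\infty$, the recursion therefore converges to the model run, uniformly over all branches.

For large $n$, Proposition 2(a) gives $\|a_\pm\|_1<6$, $\|u_\pm\|_1<6$ and $\|\nu_\pm\|_1\le4$ throughout. Every unfixed coordinate then lies in $(\frac14,\frac34)$. By (8) and (9), the relaxed solution is feasible for the actual subproblem and satisfies $f=g_j$. It is therefore the actual solution, and all its unfixed coordinates are fractional.

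To bound $D_\sigma$, choose $a=G^{-1}(\tilde u_\pm-b)$ in scenario $\pm$. For large $n$, this gives a feasible point with $u=\tilde u_\pm$, and $\nu_\pm\cdot\tilde u_\pm<-3\varepsilon_0$ still holds. The multiplier terms involving fixed variables and constants cancel between the two scenarios. Hence (12) holds, the node is branched, and the induction continues.

A multiplier coordinate does not change once its variable is fixed. By (13), every coordinate is therefore at most $96/n$ in absolute value. After shifting the starting multiplier to zero, we may take $M=192/\sqrt n$ and $\Delta^2=n$. This gives $\kappa=(576+256)/\varepsilon_0\le10^4\sqrt q\le\bar\kappa$. ■

## 5. Two Remedies

Algorithm 1 discards two kinds of information: the earlier iterations on the current branch, and the iterations on other branches. We examine them in turn.

### 5.1. Retaining the Cuts

By Proposition 1(a), the function $\ell_k$ in (3) is a minorant of $F_\tau$ on $\mathcal N$ at the node where it was computed, and at all descendants of that node. Consequently,

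$$
B(\tau)=\min_{Z\in\mathcal X_\tau}\ \max_k\ \ell_k(Z)\le z(\tau),
$$

where $k$ ranges over the iterations from the root through the current visit to $\tau$. If $\mathcal X$ is polyhedral, $B(\tau)$ is the value of a linear program. It requires no additional scenario subproblems and no knowledge of $M$ or $\varepsilon$. Combining minorants in this way follows the accuracy certificates of Nemirovski et al. (2010).

**Theorem 4.** *Assume **A1** and **A2**, and replace the fathoming test of Algorithm 1 by $B(\tau)\ge U$. An open branch starting at an $\varepsilon$-dominated node then contains fewer than $\kappa/2$ iterations.*

*Proof.* Suppose that the branch has $N$ iterations and ends at $\tau$. A maximum is at least an average, so Proposition 1(d) gives

$$
U>B(\tau)\ge U+\varepsilon-\frac{R^2}{2N}.\qquad■
$$

The exponent $10\kappa^3/K$ in Corollary 1 thus becomes $\kappa/(2K)$. The next example shows that this order is sharp.

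*Example 1.* Take $h\ge4$ and $K\le h$. Use $h$ costless binaries started at $\frac12$, one continuous variable $\eta u$ with $u\in[0,1]$ and $\eta=\sqrt h$, and the units of Theorem 2. Two equally likely scenarios have costs $hu$ and $h(1-u)$. Start from $u=\frac12$ and $\Lambda^0=0$, and let $U=\varepsilon=h/4$.

The multipliers $(-h,h)$ certify the optimal value $h/2=U+\varepsilon$. For $k<2h$, the scenario solutions are $u=0$ and $u=1$, the multipliers are $(-k/2,k/2)$, and both $D(\Lambda^k)$ and $\ell_k$ equal $k/4$. We may take $M=h$ and $\Delta^2=2$, so $\kappa\le17h$. Neither test fathoms before iteration $h$, and the tree has at least $2^{h/K-1}$ leaves.

### 5.2. Sharing the Multiplier

In Example 1, every branch repeats the same multiplier updates. To avoid this, let $K=1$, visit the nodes depth-first, and store a single multiplier $\Lambda$ for the whole tree. A visit performs one iteration from $\Lambda$ and the inherited policy, producing $\Lambda^+$. If $D_\tau(\Lambda^+)\ge U$, the node is fathomed and $\Lambda$ is kept. Otherwise $\Lambda$ is replaced by $\Lambda^+$, and the visit continues as in Algorithm 1. The analysis adapts the perceptron mistake bound of Novikoff (1962).

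**Theorem 5.** *Assume **A1**, **A2** and $\rho\Delta^2\le2\varepsilon$. The shared-multiplier algorithm makes at most $2\kappa+1$ visits to an $\varepsilon$-dominated node and its descendants.*

*Proof.* Let $\Gamma$ certify that the node is $\varepsilon$-dominated, and consider a visit in its subtree that does not fathom. For any $Z\in\mathcal X_\tau$,

$$
\langle\hat X-W,\hat X-Z\rangle\ge-\tfrac14\|W-Z\|^2\ge-\tfrac14\Delta^2.
$$

Proposition 1(a), applied with a minimizer of $L_\tau(\cdot,\Lambda^+)$, therefore yields

$$
U>D_\tau(\Lambda^+)\ge U+\varepsilon-\frac{\rho\Delta^2}4+\frac{\|\Lambda^+-\Gamma\|^2-\|\Lambda-\Gamma\|^2}{2\rho}.
$$

Each such visit thus reduces $\|\Lambda-\Gamma\|^2$ by more than $\rho\varepsilon$. Under depth-first search, no other visit changes $\Lambda$ until the subtree is finished. There are consequently at most $4M^2/(\rho\varepsilon)\le\kappa$ such visits, and each has at most two successors. ■

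Example 1 satisfies $\rho\Delta^2\le2\varepsilon$. With one iteration per node, it takes at least $2^{h-1}$ visits when multipliers are inherited from the parent, and $O(h)$ visits when they are shared.

## 6. Conclusion

Branching raises the Lagrangian bound of every fixed multiplier, yet it can delay PH in finding a good one. With bounded decisions and multipliers, the worst-case number of iterations needed to fathom a dominated node is of order $\kappa^2$ without branching, $\kappa^3$ per branch with early branching, and $\kappa$ per branch when the cuts are retained.

These orders are sharp in terms of $\kappa$. We have not determined the sharp dependence on $\rho$, $\Delta$ and $M$ separately. The lower bounds use constructed instances and starting points and have small constants, so they do not conflict with the good performance reported for PH-BAB on server location problems. The two remedies have not been tested computationally.

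## References

Atakan, S. and Sen, S. (2018). A progressive hedging based branch-and-bound algorithm for mixed-integer stochastic programs. *Computational Management Science*, 15:501–540.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. (2014). The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185:63–79.

Borchers, B. and Mitchell, J. E. (1994). An improved branch and bound algorithm for mixed integer nonlinear programs. *Computers & Operations Research*, 21(4):359–367.

Cheng, H. and Basu, A. (2026). Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer.

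Dey, S. S., Dubey, Y., and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559.

Gade, D., Hackebeil, G., Ryan, S. M., Watson, J.-P., Wets, R. J.-B., and Woodruff, D. L. (2016). Obtaining lower bounds from the progressive hedging algorithm for stochastic mixed-integer programs. *Mathematical Programming*, 157(1):47–67.

He, B. and Yuan, X. (2012). On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2):700–709.

He, B. and Yuan, X. (2015). On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130(3):567–577.

Leyffer, S. (2001). Integrating SQP and branch-and-bound for mixed integer nonlinear programming. *Computational Optimization and Applications*, 18(3):295–309.

Nemirovski, A., Onn, S., and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78.

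Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622.

Pivi, F., Liu, J., and Lodi, A. (2026). First-order primal-dual repairs for scalable branch and bound. arXiv:2610.26509.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T. and Wets, R. J.-B. (1991). Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147.

Stellato, B., Naik, V. V., Bemporad, A., Goulart, P., and Boyd, S. (2018). Embedded mixed-integer quadratic optimization using the OSQP solver. In *Proceedings of the European Control Conference*.

Wang, H. and Banerjee, A. (2012). Online alternating direction method. In *Proceedings of the 29th International Conference on Machine Learning*.
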